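# Converse Theorems for Level-Set Error Bounds and Linear Convergence of the Variable Bregman Proximal Gradient Method

Claude

*Autonomous unpublished manuscript*

## Abstract

Error bounds imply that proximal gradient sequences eventually converge linearly. The known converses assume much more, namely an estimate that is uniform in the starting point. We prove converses without that uniformity. First, consider a critical point of a nonconvex composite objective that has the Kurdyka–Łojasiewicz property and a locally $C^2$ Moreau envelope, and fix any one choice of Bregman kernels and step sizes. Every sequence converging to that point converges linearly if and only if the level-set subdifferential error bound of Zhu and Deng holds there. Saddle points and nonisolated minimizers are included. Second, the same equivalence holds, without strict complementarity, for convex problems with an analytic loss and a spectrahedral regularizer or constraint. When the error bound fails for such a problem, every descent method is sublinear from an open set of starting points. Third, we prove a converse for gradient descent without the Kurdyka–Łojasiewicz property. Finally, we show that no unrestricted converse exists: for an explicit quartic on the unit cube, all descent sequences converge linearly with a common asymptotic factor, yet the error bound fails.

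## 1 Introduction

We consider the composite problem
$$
\text{(P)}\qquad \min_{x\in\mathbb R^n}\ F(x)=f(x)+g(x),
$$
where $f$ is smooth, $g$ may be nonsmooth, and neither need be convex. Sparse regression, low-rank estimation and semidefinite feasibility all have this form. The variable Bregman proximal gradient (VBPG) method is
$$
x^{k+1}\in\arg\min_x\Big\{\langle\nabla f(x^k),x-x^k\rangle+g(x)+\frac1{\epsilon^k}D^k(x^k,x)\Big\},\tag{1}
$$
where each $D^k$ is a Bregman distance. It includes gradient descent, the proximal gradient method and their variable metric versions.

Linear convergence of such methods is usually derived from an error bound (EB). Examples are the Luo–Tseng bound [18], quadratic growth [11, 19], and the Kurdyka–Łojasiewicz (KL) inequality with exponent $1/2$ [16]. Recent work computes KL exponents [13] or restricts the inequalities to sets containing the iterates [6]. Zhu and Deng [25], see also [26], introduced the *level-set subdifferential EB*
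$$
\operatorname{dist}\big(x,[F\le F(\bar x)]\big)\le c\,\operatorname{dist}\big(0,\partial F(x)\big).\tag{2}
$$
They showed that (2) makes every VBPG sequence converging to $\bar x$ converge linearly. Their stated goal was the weakest condition on $F$ with this consequence.

Several necessity results are known [1, 17, 19, 23], including [25, Theorem 6.1]. They assume a contraction, of the objective gap or of the distance to a target set, that holds from the first iteration and uniformly over starting points. An error bound then follows by examining one step. These arguments say nothing if each sequence becomes linear only after a transient phase of unknown length. Yet this is what linear convergence of a sequence means. We therefore ask:

*If every sequence produced by the method converges linearly, must an error bound hold?*

Failure of (2) supplies sequences that are slow for a long but finite time. The difficulty is to obtain one sequence that is slow forever. Such sequences can form a null set (Remark 4.1), or fail to exist (Theorem 7.1). Our answers are as follows.

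1. **Nonconvex problems.** The answer is yes at KL critical points where the Moreau envelope is $C^2$, for each separate choice of kernels and step sizes (Theorem 4.1). This covers analytic objectives and partly smooth subanalytic problems with strict complementarity. With slightly more smoothness, failure of (2) produces a sequence no faster than $1/k$, or $1/\sqrt k$ at a minimizer (Corollary 4.1).
2. **Convex problems.** The answer is yes for analytic losses with spectrahedral regularizers or constraints, with no complementarity condition (Theorem 5.2).
3. **No KL property.** For gradient descent on a sufficiently smooth function, a common asymptotic factor forces (2) at every critical point (Theorem 6.1).
4. **The general case.** For nonconvex problems without strict complementarity the answer is no, even with a common asymptotic factor (Theorem 7.1).

The closest ideas come from analytic gradient flows. Kurdyka, Mostowski and Parusiński [15] used the monotonicity of $f/\|x\|^l$ along trajectories, and Lemma 3.1 is a discrete form of their argument. Nowel and Szafraniec [20] studied the topology of the set of trajectories converging to a critical point. Adams and Simon [2] constructed slow solutions by Lyapunov–Schmidt reduction, under a sign condition on a leading Taylor term; see also Choi and Hung [7]. For $C^2$ functions at minimizers, Rebjock and Boumal [21] showed that the error bound is equivalent to the Morse–Bott property. A prescribed sequence of varying kernels need not preserve any fixed center manifold, and we construct the slow sequence by a degree argument.

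Section 2 gives preliminaries and Section 3 the level-set analysis. Sections 4–6 prove the three converses. Section 7 contains the counterexample and applications.

## 2 Notations and preliminaries

We write $\mathbb B(\bar x;\eta)$ for an open ball, $[F\le c]$ for a level set, and $\mathbf X^*$ and $F^*$ for the solution set and optimal value of (P). The following assumptions hold throughout.

**Assumption 1.**

(i) $f:\mathbb R^n\to\mathbb R$ has an $L$-Lipschitz gradient.

(ii) $g$ is proper, lower semicontinuous and continuous on its domain, and $g+\frac\rho2\|\cdot\|^2$ is convex for some $\rho\ge0$.

(iii) $F$ is level-bounded.

**Assumption 2.** $D^k(x,y)=K^k(y)-K^k(x)-\langle\nabla K^k(x),y-x\rangle$, where $K^k$ is $m$-strongly convex with an $M$-Lipschitz gradient. The step sizes satisfy $0<\underline\epsilon\le\epsilon^k\le\overline\epsilon<\min\{m/L,m/\rho\}$.

Thus $F+\frac\sigma2\|\cdot\|^2$ is convex for $\sigma=L+\rho$, and the proximal and limiting subdifferentials of $F$ coincide. We denote them by $\partial F$ and put $|\partial F|(x)=\operatorname{dist}(0,\partial F(x))$. For a sequence we write $F_k=F(x^k)$ and $\Delta^k=x^{k+1}-x^k$.

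**Convention.** When working near a fixed critical point $\bar x$, we normalize $\bar x=0$ and $F(\bar x)=0$.

### 2.1 Descent sequences and the VBPG method

**Definition 2.1 (Descent sequences and schemes).** Fix $a,b>0$. As in [3], a finite or infinite sequence in $\operatorname{dom}F$ is a *descent sequence* if
$$
F_{k+1}\le F_k-a\|\Delta^k\|^2,\qquad |\partial F|(x^{k+1})\le b\|\Delta^k\|.\tag{3}
$$
A *continuous descent scheme* assigns an infinite descent sequence to each $x^0\in\operatorname{dom}F$, so that each $x^k$ depends continuously on $x^0$ and
$$
F(x^k+t\Delta^k)\le F_k-at^2\|\Delta^k\|^2\qquad(0\le t\le1).\tag{4}
$$

**Lemma 2.1.** For any prescribed kernels and step sizes, VBPG is a continuous descent scheme with $a=\frac12(m/\overline\epsilon-L)$ and $b=L+M/\underline\epsilon$.

*Proof.* Let $q$ be the objective in (1) plus $f(x^k)$. It is strongly convex, $q(x^k)=F_k$, and $q\ge F+a\|\cdot-x^k\|^2$. By convexity $q\le F_k$ on $[x^k,x^{k+1}]$, which gives (4). The optimality condition gives the second inequality in (3). Finally, $x^{k+1}$ minimizes the strongly convex function $g+K^k/\epsilon^k$ plus a linear term that depends continuously on $x^k$. Hence $x^{k+1}$ is continuous in $x^k$. ∎

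### 2.2 Level-set error bounds and the KL property

Put $\mathfrak B(\eta,\nu)=\{x:\|x\|<\eta,\ 0<F(x)<\nu\}$.

**Definition 2.2.** The *level-set EB* holds at $\bar x$ if (2) holds on some $\mathfrak B(\eta,\nu)$. The *KL property* holds at $\bar x$ if $\varphi'(F(x))\,|\partial F|(x)\ge1$ on some $\mathfrak B(\eta,\nu)$. Here $\varphi$ is continuous and concave on $[0,\nu)$, $\varphi(0)=0$, and $\varphi$ is $C^1$ with $\varphi'>0$ on $(0,\nu)$.

We call $F$ subanalytic if its graph is. In that case the KL property holds everywhere with $\varphi(s)=cs^\theta$ for some $\theta>0$ [4], and every infinite descent sequence converges to a critical point [3].

Semi-convexity gives, with $d(x)=\operatorname{dist}(x,[F\le0])$,
$$
F(x)\le|\partial F|(x)\,d(x)+\tfrac\sigma2d(x)^2.\tag{5}
$$
Consider a descent sequence converging to $\bar x=0$. We have $d(x^k)\le\|x^k\|$ and $\|\Delta^k\|\le\sqrt{F_k/a}$. Together with (5), these show that if one of $\|x^k\|$, $d(x^k)$, $F_k$ tends to zero R-linearly, then all three do. We then say that the sequence *converges linearly*. Both the factor and the constant may depend on the sequence.

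**Lemma 2.2 (Sufficiency; [25]).** The level-set EB holds at $\bar x$ if and only if $F\le C|\partial F|^2$ on some $\mathfrak B(\eta,\nu)$. In that case every descent sequence converging to $\bar x$ converges linearly.

*Proof.* One implication follows from (5), and the other is [25, Theorem 7.2] with exponent $1/2$. By (3), eventually $F_{k+1}\le(Cb^2/a)(F_k-F_{k+1})$. ∎

We need the standard length estimate in the following form.

**Lemma 2.3 (Length above the critical level).** Suppose the KL property holds on $\mathfrak B(\eta,\nu)$, and set $\psi(s)=3\sqrt{s/a}+(b/a)\varphi(s)$. Let $x^j,\dots,x^l$ be a descent sequence in $\mathbb B(0;\eta)$ with $F_j<\nu$. If $0\le F(y)\le F_l-a\|y-x^l\|^2$, then
$$
\sum_{k=j}^{l-1}\|\Delta^k\|+\|y-x^l\|\le\psi(F_j).
$$
An infinite descent sequence in $\mathbb B(0;\eta)$ with $0\le F_k<\nu$ converges, and $F_k\to0$.

*Proof.* Every step, including the step to $y$, has length at most $\sqrt{F_j/a}$. For $j<k<l$, concavity, the KL inequality and (3) give
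$$
\|\Delta^k\|^2\le\tfrac ba\|\Delta^{k-1}\|\big(\varphi(F_k)-\varphi(F_{k+1})\big).
$$
This is trivial if $F_k=0$. Hence $2\|\Delta^k\|\le\|\Delta^{k-1}\|+\frac ba(\varphi(F_k)-\varphi(F_{k+1}))$, and summation proves the estimate. If $F_k\downarrow s>0$, then $|\partial F|(x^k)\ge1/\varphi'(s)$, contradicting $\Delta^k\to0$. ∎

## 3 Level-set analysis near a critical point

### 3.1 Regions that trap slow sequences

Let $u\ge0$ be a 1-Lipschitz function with $u(0)=0$, and write $u_k=u(x^k)$. We call $x$ *$R$-steep* if $u(x)\,|\partial F|(x)\ge R\,F(x)$.

**Lemma 3.1 (Monotonicity at steep points).** Let $p\ge2$. Consider a descent step with $u_k>0$, $F_{k+1}\ge0$ and $F_k\le au_k^2/(4p^2)$. Then $u_k^p\le2u_{k+1}^p$. If $x^{k+1}$ is $(2pb/a)$-steep, then
$$
F_{k+1}/u_{k+1}^p\le F_k/u_k^p.
$$

*Proof.* We have $\|\Delta^k\|\le u_k/(2p)$, so the first claim follows from Bernoulli's inequality. By the first claim and the mean value theorem,
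$$
(u_k/u_{k+1})^p\le1+2p\|\Delta^k\|/u_{k+1}.
$$
On the other hand, (3) and steepness give
$$
F_k-F_{k+1}\ge\tfrac ab|\partial F|(x^{k+1})\|\Delta^k\|\ge2pF_{k+1}\|\Delta^k\|/u_{k+1}.
$$
Combining these inequalities proves the second claim. ∎

**Lemma 3.2.** Let $p\ge2$ and $\alpha>0$, and consider a descent sequence with $F_k\ge0$ and $0<u_k\to0$. Suppose that, for all large $k$,

(i) $F_k\le au_k^2/(4(p+1)^2)$;

(ii) $x^k$ is $(2(p+1)b/a)$-steep whenever $F_k>\alpha u_k^p$.

Then $F_k\le\alpha u_k^p$ for all large $k$.

*Proof.* By Lemma 3.1, once $F_k\le\alpha u_k^p$ holds at a large index, it holds at the next. If it held at no large index, Lemma 3.1 with exponent $p+1$ would give $F_k=O(u_k^{p+1})$. This contradicts $F_k>\alpha u_k^p$. ∎

**Definition 3.1 (Quadratic gap).** $F$ has a *quadratic gap* with respect to $u$ if there is $\delta>0$ with the following property. For every $R>0$ there is $A_0>0$ such that, for each $\alpha\in(0,A_0]$ and some $\tau=\tau(\alpha)>0$, all points satisfying
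$$
\|x\|<\delta,\qquad0<u(x)<\tau,\qquad\alpha u(x)^2\le F(x)\le2A_0u(x)^2
$$
are $R$-steep.

**Proposition 3.1 (Trapping).** Suppose $F$ has a quadratic gap with respect to $u$. For every sufficiently small $A>0$ there is $\eta>0$ with the following property. If a descent sequence in $\mathbb B(0;\eta)$ has $F_k\ge0$ for all $k$, $u_0>0$ and $F_0\le Au_0^2$, then

(i) $F_k\le Au_k^2$ and $u_{k+1}\ge\frac56u_k$ throughout the sequence;

(ii) if $u_k\to0$, then $F_k/u_k^2\to0$ and $u_{k+1}/u_k\to1$.

*Proof.* Take $R=6b/a$, $A\le\min\{A_0,a/36\}$ and $\eta=\min\{\delta,\tau(A)\}$.

(i) If $F_k\le Au_k^2$, then $\|\Delta^k\|\le u_k/6$. Thus $u_{k+1}\ge\frac56u_k$ and $F_{k+1}\le2Au_{k+1}^2$. If $F_{k+1}>Au_{k+1}^2$, then $x^{k+1}$ is $R$-steep, and Lemma 3.1 with $p=2$ gives a contradiction.

(ii) Lemma 3.2 applies with $p=2$ and every $\alpha\in(0,A]$, so $F_k/u_k^2\to0$. Then $|u_{k+1}-u_k|\le\sqrt{F_k/a}=o(u_k)$. ∎

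### 3.2 The reduced function

For $\lambda\in(0,1/\sigma)$, let
$$
e(y)=\min_x\Big\{F(x)+\frac1{2\lambda}\|x-y\|^2\Big\},
$$
and let $P(y)$ be the minimizer. It is standard that $e$ is $C^1$, that $P(y)=y-\lambda\nabla e(y)$, and that $F(P(y))\le e(y)\le F(y)$. If $v\in\partial F(x)$, then $P(x+\lambda v)=x$ and $\nabla e(x+\lambda v)=v$.

**Definition 3.2.** A critical point is *$C^r$-critical* if, for some such $\lambda$, the envelope $e$ is $C^r$ near it.

This holds if $F$ itself is $C^r$ near the point, with $r\ge2$. It also holds with $r=2$ if $f$ is $C^2$, $g$ is $C^2$-partly smooth, and the strict complementarity condition $-\nabla f(\bar x)\in\operatorname{ri}\partial g(\bar x)$ is satisfied [8, 9]. No invertibility of a Hessian is required.

Let $0$ be $C^2$-critical and put $H=\nabla^2e(0)$. Let $V$ be the sum of the eigenspaces of $H$ with positive eigenvalues. Put $W=V^\perp$, and let $\pi$ be the orthogonal projection onto $W$.

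Near $0$, the function $e$ is $\mu$-strongly convex along $V$ for some $\mu>0$. The implicit function theorem gives a $C^1$ map $\chi$ from a neighborhood of $0$ in $W$ to $V$, with $\chi(0)=0$ and $\nabla e(w+\chi(w))\in W$. Define the *reduced function*
$$
h(w)=e(w+\chi(w)),
$$
and write $\hat x=\pi x+\chi(\pi x)$. Since $\nabla h(w)=\nabla e(w+\chi(w))$, the function $h$ is $C^r$ whenever $e$ is. Moreover,
$$
h(0)=0,\qquad\nabla h(0)=0,\qquad\nabla^2h(0)=H|_W\preceq0.\tag{6}
$$

**Proposition 3.2 (Comparison with the reduced function).** There is $\kappa>0$ such that, for $x$ near $0$,
$$
F(x)\ge h(\pi x)+\tfrac\mu2\|x-\hat x\|^2,\tag{7}
$$
$$
F(x)\le h(\pi x)+\kappa\,|\partial F|(x)^2\qquad\text{if }F(x)\le1.\tag{8}
$$
Consequently, $F$ has a quadratic gap with respect to $u=\|\cdot\|$. If $h\le0$ near $0$, then the level-set EB holds at $0$.

*Proof.* Inequality (7) follows from $F\ge e$ and strong convexity along $V$.

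For (8), take $v\in\partial F(x)$. Since $F(x)-h(\pi x)$ is bounded above, it suffices to treat small $v$. Put $y=x+\lambda v$, so that $\nabla e(y)=v$ and $F(x)\le e(y)$. Strong convexity gives $\|y-\hat y\|\le\|v\|/\mu$. Since $\chi$ is locally Lipschitz, $\|y-\hat x\|\le C\|v\|$. Hence
$$
h(\pi x)=e(\hat x)\ge e(y)-\|v\|\,\|y-\hat x\|-C'\|y-\hat x\|^2\ge F(x)-\kappa\|v\|^2.
$$

Given $R$, set $A_0=1/(4\kappa R^2)$. By (6), for each $\alpha>0$ we have $h(\pi x)\le\alpha\|x\|^2/2$ for small $x$. If also $\alpha\|x\|^2\le F(x)\le2A_0\|x\|^2$, then (8) gives
$$
\|x\|^2|\partial F|(x)^2\ge\frac{F(x)}{2A_0}\cdot\frac{F(x)}{2\kappa}=R^2F(x)^2.
$$
This is the quadratic gap. The last assertion follows from (8) and Lemma 2.2. ∎

## 4 Necessary and sufficient conditions for linear convergence: nonconvex problems

**Theorem 4.1 (The level-set EB is necessary and sufficient).** Let $\bar x$ be a $C^2$-critical point at which $F$ has the KL property. Fix a continuous descent scheme, for example VBPG with any one choice of kernels and step sizes. The following are equivalent.

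(i) The level-set EB holds at $\bar x$.

(ii) The reduced function satisfies $h\le0$ near $0$.

(iii) Every sequence of the scheme that converges to $\bar x$ converges linearly.

If these conditions fail, then every neighborhood of $\bar x$ contains a starting point whose sequence converges to $\bar x$, never reaches it, and satisfies
$$
\frac{\|x^{k+1}-\bar x\|}{\|x^k-\bar x\|}\longrightarrow1.\tag{9}
$$

*Proof.* Proposition 3.2 gives (ii)⇒(i), and Lemma 2.2 gives (i)⇒(iii). Suppose (ii) fails. Choose $z_j\in W$ with $z_j\to0$ and $h(z_j)>0$. We construct a sequence satisfying (9), which contradicts (iii).

*Step 1: a disc of starting points.* Take $A\le\min\{a/36,\mu/16\}$ and $\eta$ as in Proposition 3.1, with $u=\|\cdot\|$. Decrease $\eta$ so that (7) holds on $\mathbb B(0;\eta)$ and the KL inequality holds on $\mathfrak B(\eta,\nu)$.

For $w\in W$ we have $\langle Hw,w\rangle\le0$. Hence, for every sufficiently small $r>0$, all points of the disc $\mathcal D=\{w\in W:\|w\|\le r\}$ satisfy
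$$
\|P(w)\|<\frac\eta2,\qquad\langle\pi P(w),w\rangle\ge\frac12\|w\|^2,\qquad F(P(w))\le\frac A4\|w\|^2\le A\|P(w)\|^2.\tag{10}
$$
We also require $Ar^2/4<\nu$ and $\psi(Ar^2/4)<\eta/2$. Let $x^k(w)$ be the sequence started at $P(w)$.

*Step 2: a homotopy.* Join consecutive iterates by segments, traversing each segment in unit time. Stop the motion when the length travelled reaches $\eta/2$. Denote the position at time $t$ by $Y(w,t)$. Explicitly,
$$
Y(w,t)=P(w)+\sum_{k\ge0}\Pi_k\big(\min\{1,(t-k)_+\}\,\Delta^k\big),
$$
where $\Pi_k$ projects onto the closed ball about $0$ of radius $(\eta/2-\sum_{i<k}\|\Delta^i\|)_+$. Thus $Y$ is continuous and $\|Y\|<\eta$.

Suppose $F(Y(w,t))>0$. By (4), all earlier iterates have value at least $F(Y(w,t))$. By Lemma 2.3, the length travelled is at most $\psi(Ar^2/4)<\eta/2$. So the motion has not been stopped by time $t$.

*Step 3: a boundary trajectory passes over $z_j$.* Take $j$ so large that $\|z_j\|<r/2$ and $h(z_j)<\nu$. By (10), $\langle\pi P(w)-z_j,w\rangle>0$ when $\|w\|=r$. Therefore the map $\pi Y(\cdot,0):\mathcal D\to W$ has Brouwer degree $1$ at $z_j$.

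Suppose $\pi Y(w,N)=z_j$ for an integer $N$. By (7), $F(Y(w,N))\ge h(z_j)>0$. By Step 2, the iterates up to index $N$ lie in $\mathfrak B(\eta,\nu)$ and have value at least $h(z_j)$. The KL inequality and (3) show that each of these steps decreases $F$ by at least $a/(b\varphi'(h(z_j)))^2$. This bounds $N$ independently of $w$.

For large $N$, the map $\pi Y(\cdot,N)$ therefore omits $z_j$ and has degree $0$ there. By homotopy invariance there are $w_j$ and $t_j$ with
$$
\|w_j\|=r,\qquad y_j:=Y(w_j,t_j),\qquad\pi y_j=z_j.
$$

*Step 4: these trajectories approach $0$.* By (7), $F(y_j)>0$. Put $l_j=\lfloor t_j\rfloor$. By Step 2 and (10), Proposition 3.1(i) applies to $x^0(w_j),\dots,x^{l_j}(w_j)$. By (4), the final partial step to $y_j$ has length at most $\|x^{l_j}(w_j)\|/6$. Consequently,
$$
F(y_j)\le2A\|y_j\|^2,\qquad\|y_j\|\ge(5/6)^{l_j+1}\,r/2.
$$
The first inequality, (7) and $A\le\mu/16$ give $\|y_j-\hat y_j\|\le\|y_j\|/2$. Since $\hat y_j=z_j+\chi(z_j)\to0$, we obtain $y_j\to0$. The second inequality then gives $l_j\to\infty$.

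*Step 5: passage to the limit.* Pass to a subsequence with $w_j\to w$, so that $\|w\|=r$, and put $x^k=x^k(w)$. For fixed $k$ and large $j$, Step 2 and Lemma 2.3 give
$$
F(x^k(w_j))>0,\qquad\|x^k(w_j)-y_j\|\le\psi\big(F(x^k(w_j))\big).
$$
The scheme is continuous, and $F$ is continuous on its domain. Hence $F_k\ge0$ and $\|x^k\|\le\psi(F_k)<\eta/2$ for all $k$.

Lemma 2.3 now gives $F_k\to0$, and so $x^k\to0$. By (10), $x^0\ne0$ and $F_0\le A\|x^0\|^2$. Proposition 3.1 yields $x^k\ne0$, $F_k/\|x^k\|^2\to0$, and (9). Finally, $x^0=P(w)$ is arbitrarily close to $0$ when $r$ is small. ∎

**Corollary 4.1 (Universal lower bounds).** In the setting of Theorem 4.1, suppose the level-set EB fails. Then some sequence of the scheme converges to $\bar x$ and, for some $c>0$ and all $k\ge1$, satisfies

(i) $\|x^k-\bar x\|\ge c/k$, if $\bar x$ is $C^3$-critical;

(ii) $\|x^k-\bar x\|\ge c/\sqrt k$, if $\bar x$ is a $C^4$-critical local minimizer.

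*Proof.* In case (i), (6) gives $h(w)\le C\|w\|^3$. In case (ii), $h\ge0$ near $0$ because $e\ge F\circ P$. The quadratic and cubic Taylor terms of $h$ therefore vanish, and $h(w)\le C\|w\|^4$. Put $p=3$ or $p=4$ accordingly.

Take the sequence constructed above and set $u_k=\|x^k\|$. If $F_k>2Cu_k^p$ and $k$ is large, then (8) gives
$$
u_k^2\,|\partial F|(x^k)^2/F_k^2\ge u_k^2/(2\kappa F_k).
$$
The right side tends to infinity. By Lemma 3.2, $F_k\le2Cu_k^p$ for all large $k$.

For large $j$, let $k<j$ be the last index with $u_k\ge2u_j$. Then $k\to\infty$ as $j\to\infty$, and $u_k\le\frac65u_{k+1}\le3u_j$. By the Cauchy–Schwarz inequality and (3),
$$
u_j^2\le(u_k-u_j)^2\le j\sum_{i=k}^{j-1}\|\Delta^i\|^2\le\frac{jF_k}a\le\frac{2C3^p}a\,j\,u_j^p.
$$
Thus $u_j\ge cj^{-1/(p-2)}$. ∎

Gradient descent on $x^3$ and $x^4$ near $0$ shows that both exponents are sharp.

**Remark 4.1.** In Theorem 4.1(iii), it is not enough to test almost every starting point. For $F=x_1^2x_2^2$ near $0$, a gradient step multiplies $x_1^2-x_2^2$ by $1-4\epsilon^2F$ and decreases $\|x\|^2$ by at least $4\epsilon F$. Thus $\sum F_k<\infty$. Every sequence starting off the two diagonals converges to a nonzero minimizer, and does so linearly. The error bound nevertheless fails at $0$.

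**Remark 4.2.** The KL hypothesis cannot simply be deleted. For $F=x^6\sin^2(1/x)$ near $0$, critical points with positive values accumulate at $0$ from both sides, so the level-set EB fails. The gradient descent map is increasing, so a sequence cannot cross a critical point. Only the constant sequence converges to $0$.

## 5 Necessary and sufficient conditions for linear convergence: convex problems

In this section $F$ is convex and subanalytic. The envelope need not be $C^2$, and the method need not depend continuously on its starting point. Put $\mathcal A=\operatorname{aff}\mathbf X^*$ and $u=\operatorname{dist}(\cdot,\mathcal A)$. Fix $\bar x\in\operatorname{ri}\mathbf X^*$, normalized as before.

### 5.1 Relative interior solutions

Choose $\delta\in(0,1)$ with $\mathcal A\cap\mathbb B(0;2\delta)\subset\mathbf X^*$. Then $u=\operatorname{dist}(\cdot,\mathbf X^*)$ on $\mathbb B(0;\delta)$. Write $x=x^\parallel+x^\perp$ for the decomposition along $\mathcal A$ and $\mathcal A^\perp$.

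The next proof adapts Kurdyka's length argument [14]. It uses definable choice, cell decomposition and uniform finiteness for globally subanalytic sets [10].

**Lemma 5.1.** $F$ has a quadratic gap with respect to $u$.

*Proof.* Let $\|x\|<\delta$ and $v\in\partial F(x)$. If $v^\parallel\ne0$, apply the subgradient inequality at the solution $x^\parallel+\delta v^\parallel/\|v^\parallel\|$. In all cases we obtain
$$
\delta\|v^\parallel\|\le u(x)\|v\|.\tag{11}
$$

Fix $R$. For $t\in(0,\delta)$, let $S_t$ be the set of $\alpha\in(0,1)$ for which some $x\in\mathbb B(0;\delta)$ and $v\in\partial F(x)$ satisfy
$$
u(x)=t,\qquad F(x)=\alpha t^2,\qquad\|v\|<R\alpha t.
$$
This family involves only a bounded part of the graph of $F$, so it is globally subanalytic. Choose such pairs $x_t(\alpha),v_t(\alpha)$ definably in $(t,\alpha)$, and put
$$
\gamma_t=x_t^\parallel+x_t^\perp/t.
$$
These curves are uniformly bounded. Each $S_t$ splits into a uniformly bounded number of points and intervals, and on each interval every coordinate of $\gamma_t$ is $C^1$ and monotone. Therefore $\int_{S_t}\|\gamma_t'\|\,d\alpha$ is bounded independently of $t$.

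At an interior point $\alpha$ of one of these intervals, the function
$$
\beta\mapsto\beta t^2-\langle v_t(\alpha),x_t(\beta)\rangle
$$
has a minimum at $\beta=\alpha$. Differentiating and using (11), we get
$$
t^2=\langle v_t,x_t'\rangle\le(1+1/\delta)\,t\,\|v_t\|\,\|\gamma_t'\|\le(1+1/\delta)R\alpha t^2\|\gamma_t'\|.
$$
Thus $\int_{S_t}d\alpha/\alpha$ is bounded independently of $t$.

For small $t$, the set $S_t$ consists of a fixed number of intervals or points, whose endpoints have limits as $t\downarrow0$. The integral bound shows that the ratio of the two endpoints of each interval is bounded. So either both endpoints tend to $0$, or both have positive limits. Choose $A_0$ so that $3A_0$ is smaller than $1$ and than all the positive limits. For each $\alpha\in(0,A_0]$, the set $S_t$ then misses $[\alpha,2A_0]$ for all small $t$. ∎

**Theorem 5.1 (An open set of slow starting points).** Suppose the level-set EB fails at $\bar x\in\operatorname{ri}\mathbf X^*$. For any $a,b>0$ there is a nonempty relatively open set $U\subset\operatorname{dom}F$ such that every infinite descent sequence starting in $U$ stays outside $\mathbf X^*$ and satisfies
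$$
\frac{\operatorname{dist}(x^{k+1},\mathbf X^*)}{\operatorname{dist}(x^k,\mathbf X^*)}\longrightarrow1.
$$

*Proof.* Take $A$ and $\eta\le\delta$ from Lemma 5.1 and Proposition 3.1, with the KL inequality valid on $\mathfrak B(\eta,\nu)$. Choose $r<\eta/2$ with $Ar^2<\nu$ and $\psi(Ar^2)<\eta/2$. Set
$$
U=\{x\in\operatorname{dom}F:\ \|x\|<r,\ F(x)<Au(x)^2\}.
$$
This set is relatively open. If it were empty, convexity would give $Au^2\le F\le u\,|\partial F|$ near $0$, which implies the level-set EB.

By Lemma 2.3 and induction, a descent sequence starting in $U$ stays in $\mathbb B(0;\eta)$ and converges to a solution. Hence $u_k\to0$, and Proposition 3.1 applies. ∎

### 5.2 Spectrahedral problems

We call $g$ *spectrahedral* if there are affine symmetric-matrix-valued maps $\mathcal M,\mathcal N$ such that
$$
g(x)=\lambda_{\max}(\mathcal M(x))\ \text{ if }\mathcal N(x)\succeq0,\qquad g(x)=+\infty\ \text{ otherwise}.
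$$
This class contains polyhedral functions, Euclidean and spectral norms, and second-order cone and semidefinite constraints. It contains the nuclear norm, because a sum of largest eigenvalues is the largest eigenvalue of an additive compound matrix. It is closed under affine composition and, by Kronecker sums, under addition.

The following estimate uses the facial structure of the semidefinite cone, as in [22].

**Lemma 5.2.** Let $f$ be convex and real-analytic, and let $g$ be spectrahedral. Then
$$
\operatorname{dist}(x,\mathbf X^*)\le C\big(u(x)+F(x)\big)\qquad\text{on }[F\le1].
$$

*Proof.* The convex functions $f$ and $g$ have constant sum on $\mathbf X^*$, so $f$ is affine there. By analyticity, $f$ is affine on $\mathcal A$. Put
$$
B(x)=\operatorname{diag}\big(-f(x)I-\mathcal M(x),\ \mathcal N(x)\big).
$$
Then $B$ is affine on $\mathcal A$, $\mathbf X^*=\{B\succeq0\}$, and $B(x)\succeq-F(x)I$ on $\operatorname{dom}F$.

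Since $0\in\operatorname{ri}\mathbf X^*$, we have $\ker B(0)\subset\ker B(y)$ for all $y\in\mathbf X^*$, and hence for all $y\in\mathcal A$. Let $\Pi$ be the orthogonal projection onto the range of $B(0)$, and choose $c>0$ with $B(0)\succeq c\Pi$.

The map $B$ is Lipschitz on bounded sets. For $x\in[F\le1]$ it follows that $B(x^\parallel)\succeq-s\Pi$, where $s=F(x)+C'u(x)$. The point $y=cx^\parallel/(c+s)$ satisfies
$$
B(y)=\frac{cB(x^\parallel)+sB(0)}{c+s}\succeq0.
$$
Thus $y\in\mathbf X^*$, and $\|x-y\|\le u(x)+s\|x\|/c$. ∎

**Theorem 5.2 (Equivalence without strict complementarity).** Let $f$ be convex and real-analytic, and let $g$ be spectrahedral. Fix any method that generates an infinite descent sequence, with common constants $a,b$, from each point of $\operatorname{dom}F$. The following are equivalent.

(i) The level-set EB holds at every solution.

(ii) Every sequence of the method converges linearly.

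(iii) The method converges linearly from a dense subset of $\operatorname{dom}F$.

(iv) $F-F^*\ge c\operatorname{dist}^2(\cdot,\mathbf X^*)$ on $[F\le F^*+1]$, for some $c>0$.

*Proof.* Convexity gives (iv)⇒(i). Since $F$ is subanalytic, descent sequences converge, and Lemma 2.2 gives (i)⇒(ii). The implication (ii)⇒(iii) is trivial.

Assume (iii). The set $U$ in the proof of Theorem 5.1 is relatively open and contains only slow starting points, so it is empty. Thus $F\ge Au^2$ on $\mathbb B(0;r)$. Choose $t\in(0,1)$ with $t[F\le1]\subset\mathbb B(0;r)$. For $x\in[F\le1]$, convexity gives
$$
tF(x)\ge F(tx)\ge At^2u(x)^2.
$$
Combining this with Lemma 5.2 proves (iv). ∎

## 6 A converse without the KL property

For gradient descent, the KL property can be replaced by a common asymptotic factor. The constants and the transient times remain arbitrary.

We use the following theorem of Bonatti and Crovisier [5]. Let $T$ be a $C^1$ diffeomorphism and $Z$ a compact invariant set. Suppose there is a continuous invariant dominated splitting $V_z\oplus W_z$ over $Z$, with $V_z$ uniformly contracted. Suppose also that the strong stable manifold of each $z\in Z$ meets $Z$ only at $z$. Then $Z$ lies in the interior of an embedded $C^1$ submanifold $S$ that is tangent to $W_z$ at each $z\in Z$. Moreover, $T$ and $T^{-1}$ map a neighborhood of $Z$ in $S$ into $S$.

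**Theorem 6.1.** Let $g=0$ and $f\in C^2$. Assume that the set of critical values of $f$ has empty interior, which is automatic for $f\in C^n$ by Sard's theorem. Fix $\epsilon\in(0,1/L)$, $c\in\mathbb R$ and $\beta\in(0,1)$. Suppose every gradient descent sequence with step $\epsilon$ starting in $[f\le c]$ converges, with
$$
\limsup_{k\to\infty}\|x^k-x^\infty\|^{1/k}\le\beta.
$$
Then the level-set EB holds at every critical point in $[f<c]$.

*Proof.* By decreasing $c$ slightly, we may assume it is not a critical value. The critical set $Z$ in $[f\le c]$ is then a compact subset of $[f<c]$. The map $T=I-\epsilon\nabla f$ is a $C^1$ diffeomorphism. For $z\in Z$, let $V_z$ and $W_z$ be the positive and nonpositive spectral subspaces of $\nabla^2f(z)$.

*Step 1: a spectral gap.* All eigenvalues of $DT(z)$ on $V_z$ are at most $\beta$. Otherwise, by the strong stable manifold theorem [12], the points converging to $z$ with factor at most $\beta$ would lie in countably many $C^1$ manifolds of dimension less than $\dim V_z$. These cannot cover the local stable manifold of $z$.

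It follows that $\dim V_z$ is locally constant on $Z$. Hence each set $Z_i=\{z\in Z:\dim V_z=i\}$ is compact, and the splitting is continuous and dominated on it. For $i=n$, the conclusion follows from Proposition 3.2. For $0<i<n$, the theorem of [5] gives a manifold $S\supset Z_i$, because one fixed point cannot lie in the stable manifold of another. For $i=0$, take $S=\mathbb R^n$.

*Step 2: orbits in $S$.* Choose a compact neighborhood $U\subset[f<c]$ of $Z_i$ in $S$ that contains no other critical point and satisfies $T^{\pm1}(U)\subset S$. We claim that
$$
T^ky\in U\text{ for all }k\ge0\quad\Longrightarrow\quad y\in Z_i.\tag{12}
$$
Indeed, such an orbit converges to some $z\in Z_i$. Tangency to $W_z$ gives $\|Tx-z\|\ge(1-o(1))\|x-z\|$ as $x\to z$ in $S$. Linear convergence therefore forces the orbit to reach $z$, and injectivity gives $y=z$.

Fix $z\in Z_i$. There is a compact connected neighborhood $B$ of $z$ in $S$ whose backward orbits stay in $U$. Otherwise take $x_j\to z$ in $S$ whose backward orbits leave $U$, and let $y_j$ be the last point before the first exit. The exit times tend to infinity, so (12) places any limit point $y$ of $\{y_j\}$ in $Z_i$. Along a subsequence, $T^{-1}y_j\in S\setminus U$ then tends to $y$, which is impossible.

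Likewise, any limit of points $T^{-k_j}x_j$, with $x_j\in B$ and $k_j\to\infty$, has its forward orbit in $U$. By (12), the sets $T^{-k}B$ approach $Z_i$ uniformly.

*Step 3: the error bound.* The set $f(T^{-k}B)$ is an interval containing $f(z)$. Since $f\circ T^{-1}\ge f$, it contains $[f(z),\max_Bf]$. By Step 2, this last interval lies in the compact set $f(Z_i)$, which has empty interior. Thus $f\le f(z)$ on $B$.

Now normalize $z=0$ and $f(z)=0$. Since $\nabla^2e(0)=\nabla^2f(0)(I+\lambda\nabla^2f(0))^{-1}$, the space $W$ of Section 3.2 is $W_z$. Near $0$, the set $B$ is a graph over a neighborhood of $0$ in $W$. By (7), $h\le0$ near $0$, and Proposition 3.2 gives the level-set EB. ∎

## 7 Connections with known error bounds and applications

### 7.1 Linear convergence without an error bound

Theorem 4.1 allows nonconvexity, and Theorem 5.2 allows strict complementarity to fail. The next result shows that the two cannot be allowed together.

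**Theorem 7.1.** For an integer $q\ge3$, let $F$ be
$$
x_1^qx_2+(x_2+x_3-x_1^2)^2
$$
on $[0,1]^3$, and $+\infty$ elsewhere.

(i) Every infinite descent sequence converges to a solution, and for all large $k$,
$$
F_{k+1}\le\Big(1+\frac a{14b^2}\Big)^{-1}F_k.
$$

(ii) At the solution $0$, the level-set EB, the Luo–Tseng EB and quadratic growth all fail. An inequality $|\partial F|\ge cF^\alpha$ near $0$ requires $\alpha\ge q/(q+2)$.

*Proof.* Assumption 1 holds after modifying the polynomial away from the cube. The solution set is $\{(t,0,t^2):0\le t\le1\}$. Put
$$
\zeta=x_2+x_3-x_1^2,\qquad\xi=x-(x_1,0,x_1^2)=(0,x_2,\zeta-x_2).
$$
Since $F$ is convex in $(x_2,x_3)$,
$$
F\le\|\xi\|\,|\partial F|,\qquad\|\xi\|^2\le3x_2^2+2\zeta^2.\tag{13}
$$
In particular, every critical point is a solution.

(i) The sequence converges to a solution $z$ because $F$ is semialgebraic. We may assume $F_k>0$ for all $k$. By (3) and (13), it suffices to prove that $\|\xi\|^2\le14F$ at all late iterates.

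If $z_1>0$, then eventually $x_2\le x_1^q$, and (13) gives $\|\xi\|^2\le3F$.

Suppose $z=0$, and take $u(x)=|x_1|$. On the cube, $x_2\le u^2+\sqrt F$. Thus $\|\xi\|^2\le14F$ wherever $F\ge u^4$. We also have $\|\xi\|\le2u^2+4\sqrt F$. By (13), every point with $0<F\le2u^4$ is therefore $1/(8u)$-steep.

Assume that $F_k<u_k^4$ infinitely often, and fix $p\ge4$. At a sufficiently large index with $F_k\le u_k^4$, Lemma 3.1 first gives $F_{k+1}\le2u_{k+1}^4$. Since $u_{k+1}\to0$, it then shows that neither $F/u^4$ nor $F/u^p$ increases in this step. By induction, $F_k=O(u_k^p)$.

On the other hand, Lemma 2.3 gives $u_k\le\|x^k\|=O(F_k^\theta)$ for some $\theta>0$. Choosing $p>1/\theta$ contradicts $0<u_k\to0$. Hence eventually $F_k\ge u_k^4$, as required.

(ii) At $x=(t,t^2,0)$ we have
$$
F(x)=t^{q+2},\qquad|\partial F|(x)=O(t^q),\qquad\operatorname{dist}(x,\mathbf X^*)\ge t^2.
$$
The projected gradient residual is also $O(t^q)$. Let $t\downarrow0$. ∎

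### 7.2 Applications

**Application 7.1: the choice of target set.** For $F=x_1^2-x_2^4$ near $0$, inequality (7) gives $h\le0$. So the level-set EB holds, and every descent sequence converging to $0$ converges linearly. The Luo–Tseng EB fails along the $x_2$-axis. In the setting of Theorem 4.1, the level set is therefore the correct target set, and it cannot be replaced by the critical set.

**Application 7.2: sparse estimation.** Consider an analytic loss with an $\ell_1$, SCAD or MCP penalty. Theorem 4.1 applies at every critical point that satisfies strict complementarity and has no nonzero coordinate at a knot of the penalty. At such a point, linear convergence of all plain proximal gradient sequences implies linear convergence of all descent sequences. If the level-set EB fails there, no prescribed choice of kernels satisfying Assumption 2 removes the slow sequences.

**Application 7.3: nuclear norm regularization.** Zhou and So [24] proved an error bound under strict complementarity, and gave a least-squares instance in which the bound fails. By Theorem 5.2 and its proof, in every such instance the proximal gradient method is sublinear from an open set of starting points.

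**Application 7.4: alternating projections.** Let a spectrahedron $C$ and an affine subspace $E$ have nonempty bounded intersection. Take $f=\frac12\operatorname{dist}^2(\cdot,E)$, and let $g$ be the indicator of $C$. Alternating projections generate descent sequences with $a=1/2$ and $b=2$. By Theorem 5.2, they converge linearly from every starting point if and only if $\operatorname{dist}(x,C\cap E)\le c\operatorname{dist}(x,E)$ for all $x\in C$ near the intersection.

Two questions remain open here. We do not give an exact criterion for a prescribed method on nonconvex problems whose envelope is not $C^2$; by Theorem 7.1, such a criterion must be strictly weaker than the level-set EB. We also do not know whether the common factor in Theorem 6.1 can be dropped when $f$ has finitely many critical values.
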